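# Treewidth and the Sample Complexity of Learning Bayesian Networks with Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which arrangements of hidden nodes make a Bayesian network of known structure expensive to learn. When each hidden node has boundedly many children, the answer is given by treewidth. Up to logarithmic factors, hiding nodes multiplies the sample complexity by at most the treewidth of the graph they form, and every graph can be made to incur this cost. We also determine how much is saved by outputting a mixture of nets. The upper bounds hold for general classes of conditional probabilities, and rest on a covering bound for marginal likelihoods that does not involve the size of the hidden space.

**Keywords:** Bayesian networks, hidden variables, treewidth, sample complexity

## 1. Introduction

Hidden nodes are put into a Bayesian net in order to reduce the number of parameters, in the hope that less data will then be needed. Dasgupta (1997) gave this hope a PAC justification. For a net with $n$ nodes whose conditional probability classes have total pseudo dimension $d$, he showed that $\tilde O(n^2d\ln|X_H|/\epsilon^2)$ samples suffice for Kullback-Leibler error $\epsilon$, where $X_H$ is the joint space of the hidden variables. This bound charges the same amount for each hidden node, wherever it is placed.

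We show that the placement decides the cost. There are three main results.

First, the factor $\ln|X_H|$ can be deleted from the underlying bound on covering numbers, even for continuous hidden variables (Theorem 1).

Second, suppose the data come from a net with the given structure, and each hidden node has boundedly many children. If the hidden nodes form a graph of treewidth $w$, then $\tilde O((w+1)d/\epsilon)$ samples suffice (Theorem 2).

Third, for *every* graph of treewidth $w$ on the hidden nodes, observable nodes can be attached so that $\tilde\Omega((w+1)d/\epsilon)$ samples are necessary (Theorem 4).

The last two results continue to match when the learner may output a mixture of $J$ nets, for every $J$. The treewidth is then replaced by the quantity $\kappa_J$ of equation (1).

## 2. The limits of parameter counting

Suppose for the moment that the conditional probabilities are tables with $d$ entries in all. Without hidden nodes, $\tilde O(d/\epsilon)$ samples are enough (Bhattacharyya, Gayen, Price, & Vinodchandran, 2021). With hidden nodes, one can round the tables to a finite set (Abe & Warmuth, 1992), and a Bayesian mixture over this set again needs only $\tilde O(d/\epsilon)$ samples (Yang & Barron, 1999). That mixture, however, has exponentially many components.

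If a single net is wanted, the standard route bounds the Hellinger distance and then converts to relative entropy (Wong & Shen, 1995). The conversion costs the range of the log likelihood and gives $\tilde O(nd/\epsilon)$. We know of no better general bound in the literature, even when the hidden nodes form a chain. For some other models, such as Gaussian mixtures with bounded means, insisting on an output from the model costs nothing (Jia, Polyanskiy, & Wu, 2023).

A small example shows why a single net may be at a disadvantage. Let an observable switch have $n$ observable children. They are all 0 when the switch is off, and all equal to an unknown constant bit on the rare occasions when it is on. Until it sees such an occasion, a learner would like to hedge. A mixture of two nets does so at a log loss of $\ln 2$ per occasion. A single net treats the children as independent and loses $n\ln 2$.

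This does not contradict parameter counting, since $n$ parameters were spent on one unknown bit. We will see that hidden nodes allow the same parameters to hold many such bits, by means of an error-correcting code, and that small separators are the only obstacle to doing so. Treewidth plays a similar part in the time complexity of inference, under complexity assumptions (Chandrasekaran, Srebro, & Harsha, 2008). The results here are unconditional.

## 3. The hidden graph of a Bayesian network

Fix a directed acyclic graph on $n$ nodes, each taking finitely many values. Node $i$ has a conditional probability function $h_i$, chosen from a class $H_i$ without regard to the choices at other nodes. We write $H=H_1\times\cdots\times H_n$. For $h\in H$, we write $h(x)$ for the probability that the observable nodes take the joint value $x\in X_O$.

The *pseudo dimension* of a class of real functions is the VC dimension of the sets $\{(z,t):f(z)>t\}$. Let $d_i\ge1$ bound the pseudo dimension of $H_i$, and put $d=\sum_i d_i$. For a table, $d_i$ can be taken to be the number of entries.

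The *family* of a node consists of the node and its parents. The *hidden graph* $\Gamma$ has the hidden nodes as vertices, two of them being adjacent if they belong to a common family. Let $\Delta\ge1$ bound the number of children of any hidden node. Edges leaving observable nodes are unrestricted.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in some bag and the bags containing any one vertex form a nonempty subtree. The *treewidth* $\mathrm{tw}$ is the least possible size of the largest bag, minus one. We take it to be zero for the graph with no vertices. For $J\ge1$, define

$$\kappa_J(\Gamma)=\min_{S}\Big\{1+\mathrm{tw}(\Gamma-S)+\frac{|S|}{\ln 2J}\Big\},\tag{1}$$

where $S$ ranges over sets of vertices. Such sets are used in inference under the name of cutsets (Bidyuk & Dechter, 2007). Deleting a vertex lowers treewidth by at most one, so $\kappa_1(\Gamma)=1+\mathrm{tw}(\Gamma)$.

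EXAMPLE 1 If $\Gamma$ is a chain or a tree, then $\kappa_J\le2$. If it is an $s\times s$ grid, then $\kappa_1=s+1$, and deleting evenly spaced rows and columns gives $\kappa_J=O(1+s/\sqrt{\ln 2J})$. For a bounded-degree expander on $r$ vertices, $\kappa_J$ is of order $1+r/\ln 2J$.

## 4. The learning model

### 4.1. Learning with one net or several

A *$J$-learner* receives $m$ independent samples from a distribution $P$ on $X_O$ and outputs a mixture $g$ of at most $J$ members of $H$. It may be randomized, and its running time is not restricted. Its error is

$$d_{KL}(P,g)=\sum_xP(x)\ln\frac{P(x)}{g(x)}.$$

Except in Section 6.4, we assume that $P$ is given by a member of $H$. The sample complexity is the least $m$ for which error at most $\epsilon$ can be guaranteed with probability $2/3$.

### 4.2. Bounded losses and uniform convergence

As in Abe, Takeuchi, and Warmuth (1991) and Dasgupta (1997), a *$(\sigma,\gamma)$-bounded approximation* of $H_i$ is a subclass with two properties. Its functions are everywhere at least $\gamma$, and for each $h_i\in H_i$ it contains an $h_i'$ with $h_i\le e^\sigma h_i'$. Tables for a node with $q$ values have such approximations with $\gamma=\sigma/2q$.

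We put $M=\ln(1/\gamma)$ and assume $M\ge1$. In the upper bounds, $\tilde O$ hides fixed powers of $\ln(dm/\gamma)$, but no dependence on $J$.

Let $\mathcal N(\alpha,U)$ be the largest, over all distributions, of the size of the smallest $\alpha$-cover of the function class $U$ in $L_1$. Let $\mathbf E^*$ denote the average over $t$ independent samples.

LEMMA 1 Uniform convergence (Haussler, 1992). *Let $U$ be a class of functions into $[0,1]$, subject to the usual measurability conditions. For $\nu>0$ and $0<\alpha<1$,*

$$\mathbf P\big(\exists u\in U:\ |\mathbf E^*u-\mathbf Eu|>\alpha(\nu+\mathbf E^*u+\mathbf Eu)\big)\le4\,\mathcal N(\alpha\nu/8,U)\,e^{-\alpha^2\nu t/16}.$$

## 5. A hidden variable rule without the hidden space

Dasgupta's hidden variable rule approximates each log loss at every value of the hidden variables. It would be enough to approximate it under their posterior distribution, but the posterior depends on the very hypothesis being approximated. We break this circle by measuring how fast posterior samples reveal the hypothesis. Information gain and VC dimension were related in a supervised setting by Haussler, Kearns, and Schapire (1994).

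In this section $X_O$ and $X_H$ are arbitrary measurable spaces, and $dy$ is a finite nonzero measure on $X_H$. Let $F_i$ be a class of functions from $X_O\times X_H$ into $[0,M]$, of pseudo dimension at most $d_i$. For $f=(f_1,\dots,f_n)$, define the marginal log loss and the posterior density by

$$\ell_f(x)=-\ln\int e^{-\sum_if_i(x,y)}\,dy,\qquad \mu_f(y|x)=e^{\ell_f(x)-\sum_if_i(x,y)}.$$

THEOREM 1 Covering marginal log losses. *For every distribution $P$ on $X_O$ and every $\alpha\in(0,\frac12]$, there is a set $G\subseteq F_1\times\cdots\times F_n$ with*

$$\ln|G|=O\Big(Md\ln^2\frac{Md}{\alpha}\Big)$$

*such that each $f$ has a $g\in G$ for which both $\mathbf E_P|\ell_f-\ell_g|$ and $\mathbf E_P\,d_{KL}(\mu_f(\cdot|x),\mu_g(\cdot|x))$ are at most $\alpha$.*

**Proof:** Let $P_f$ be the law of $z=(x,y)$ when $x\sim P$ and $y\sim\mu_f(\cdot|x)$. Define

$$\rho(f,g)=\sum_i\big(\mathbf E_{P_f}|f_i-g_i|+\mathbf E_{P_g}|f_i-g_i|\big).$$

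For each $x$,

$$0\le d_{KL}(\mu_f,\mu_g)=\ell_f(x)-\ell_g(x)+\mathbf E_{\mu_f}\sum_i(g_i-f_i).$$

Together with the same relation for $f$ and $g$ exchanged, this gives $\mathbf E_P|\ell_f-\ell_g|\le\rho(f,g)$. Adding the two relations cancels the marginal losses and gives

$$d_{KL}(P_f,P_g)\le\rho(f,g).\tag{2}$$

It is therefore enough to bound the size of any finite set $G$ whose distinct members have $\rho>\alpha$, since a maximal such set is the required cover.

Draw $f$ uniformly from $G$, and then draw $z_1,\dots,z_T$ independently from $P_f$, where $T\ge 4$ is a power of two. Put $\eta=1/(nT)$ and $\lambda=\ln(nTM)$. Call $\lceil f_i(z)/\eta\rceil$ the $i$th *label* of $z$. By Sauer's lemma, $F_i$ can label any $2T$ points in at most $e^{O(d_i\lambda)}$ ways.

Let $D_t$ consist of the first $t$ points and all their labels. Let $g^t$ be a conditionally independent copy of $f$ given $D_t$. Then $g^t$ gives these points the same labels as $f$, and the pair $(f,g^t)$ is exchangeable.

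We use the following bound of Blumer, Ehrenfeucht, Haussler, and Warmuth (1989). For a class of sets with growth function $\Pi$, the probability that $t$ samples all miss some set of measure at least $\beta\ge 8/t$ is at most $2\Pi(2t)2^{-\beta t/2}$. Apply it, for fixed $f$, to the sets on which a member of $F_i$ and $f_i$ give different labels. Integrating over $\beta$ shows that the expected $P_f$-measure of the set where $g^t_i$ and $f_i$ give different labels is $O(d_i\lambda/t)$. Off this set they differ by at most $\eta$. By exchangeability,

$$\mathbf E\rho(f,g^t)\le2n\eta+O(Md\lambda/t)=O(Md\lambda/t).\tag{3}$$

Convexity of relative entropy and (2) now bound the information carried by one more point:

$$I(f;z_{t+1}\mid D_t)\le\mathbf E\,d_{KL}(P_f,P_{g^t})=O(Md\lambda/t).$$

The points $z_{t+1},\dots,z_{2t}$ are independent given $f$, so together they carry information $O(Md\lambda)$. Once the points are known, their labels carry at most $O(d\lambda)$ more. Thus each doubling of $t$ adds $O(Md\lambda)$ to $I(f;D_t)$. The same bound holds for $I(f;D_1)$, since $\rho\le2nM$. Hence

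$$I(f;D_T)=O(Md\lambda\ln T).$$

By (3), some $T=O(\frac{Md}{\alpha}\ln\frac{Md}{\alpha})$ makes $\mathbf E\rho(f,g^T)\le\alpha/2$. Then $g^T=f$ with probability at least $1/2$. Since $g^T$ is generated from $D_T$ alone, Fano's inequality gives $\ln|G|\le2I(f;D_T)+2\ln2$. ■

Taking $f_i=-\ln h_i$ shows that the log losses of a net with hidden nodes have covers of logarithmic size $\tilde O(d)$. The same holds for continuous nodes whose conditional densities, relative to fixed probability measures, lie in $[\gamma,1/\gamma]$: one adds $\ln(1/\gamma)$ to each $f_i$. This is the case that Dasgupta singled out as a possible exception to his results.

## 6. Sample complexity via small separators

Throughout this section, hypotheses are drawn from the bounded approximations unless we say otherwise. Fix a set $S$ of hidden nodes, and put $\omega=\Delta(1+\mathrm{tw}(\Gamma-S))$.

### 6.1. Cutting the net into pieces

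Any set $\tau$ of two or more nodes can be split into two parts, each of size at most $2|\tau|/3$, so that at most $\omega$ of the edges between the parts start at a hidden node outside $S$.

To see this, take an optimal tree decomposition of $\Gamma-S$. The vertices of $\Gamma-S$ in any one family form a clique, so each node of $\tau$ can be assigned to a bag containing all those in its family. Choose a bag whose removal leaves subtrees with at most $|\tau|/2$ assigned nodes each. Form one group from each subtree, and a singleton group from each node assigned to the chosen bag. The groups can be gathered into two parts of size at most $2|\tau|/3$. If an edge between the parts starts at a vertex of $\Gamma-S$, that vertex lies in the chosen bag.

Split the whole net recursively in this way, down to single nodes, and call the sets that arise *pieces*. Each node is in $O(\ln 2n)$ pieces. Writing $d_\tau=\sum_{i\in\tau}d_i$, we therefore have $\sum_\tau d_\tau=\tilde O(d)$.

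For a piece $\tau$, let $E_\tau$ consist of

- the edges that start at a hidden node and have exactly one end in $\tau$;
- the edges that start in $S$ and have at least one end in $\tau$.

All but $\tilde O(\omega)$ of these start in $S$, because any other was cut when a piece containing $\tau$ was split.

To *freeze* an edge is to give the child a fixed default value in place of the value of that parent. Freezing a set $E$ of edges changes $\ln h(x)$ by at most $M|E|$. With $E_\tau$ frozen, let $L_\tau(h,x)$ be the product of the factors $h_i$, $i\in\tau$, summed over the values of the hidden nodes in $\tau$. Freezing does not increase pseudo dimension, so by Theorem 1 the functions $\ln L_\tau(h,\cdot)$ have covers of logarithmic size $\tilde O(d_\tau)$ at all scales $\alpha\ge m^{-O(1)}$.

LEMMA 2 Local likelihood ratios. *For any hypotheses $h,h'$,*

$$\mathbf E_{x\sim h'}\frac{L_\tau(h,x)}{L_\tau(h',x)}\le e^{M|E_\tau|}.$$

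**Proof:** Once $E_\tau$ is frozen, no hidden variable occurs in factors on both sides of the boundary of $\tau$. The frozen version of $h'$ thus gives $x$ a probability $L_\tau(h',x)K(x)$, where $K$ involves only the nodes outside $\tau$. Hence $h'(x)\le e^{M|E_\tau|}L_\tau(h',x)K(x)$. Substituting the functions of $h$ inside $\tau$ gives another Bayesian net, so $\sum_xL_\tau(h,x)K(x)=1$. ■

### 6.2. One draw from the posterior

Suppose the target $h$ is drawn from a known prior on a finite set of hypotheses. We see $t\in[m/2,m]$ samples and draw $h'$ from the posterior. Let $x$ be a fresh sample from $h$. The hidden states of $h'$ need not correspond to those of $h$ in any way. Even so, each piece is rarely far wrong, at a rate set by its own dimension.

LEMMA 3 Few pieces go wrong. *There is a random variable $\Phi\ge0$ with $\mathbf E\Phi=\tilde O(d/m)$ such that*

$$\ln\frac{h(x)}{h'(x)}\le\tilde O(\Delta|S|+\omega)+\tilde O(\omega)\,\Phi.$$

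**Proof:** Put

$$Z_\tau=\ln\frac{L_\tau(h,x)}{L_\tau(h',x)},\qquad \lambda_\tau=M(|E_\tau|+1)+\ln m.$$

Call $\tau$ *flagged* if $Z_\tau>\lambda_\tau+1$, and let $\Phi$ be the number of flagged pieces. A single node is never flagged.

Start from the whole net and keep splitting flagged pieces. This ends in a partition into at most $\Phi+1$ unflagged pieces. Freezing all their sets $E_\tau$ turns $h(x)$ into $\prod_\tau L_\tau(h,x)$, and likewise for $h'$. Summing over the partition,

$$\ln\frac{h(x)}{h'(x)}\le\sum_\tau\big(2M|E_\tau|+\lambda_\tau+1\big).$$

An edge starting in $S$ is counted at most twice, so $\sum_\tau|E_\tau|\le2\Delta|S|+\tilde O(\omega)(\Phi+1)$. This proves the inequality.

It remains to show that each piece is flagged with probability $\tilde O(d_\tau/m)$. Let $u_{h,h'}(x)$ be $Z_\tau-\lambda_\tau$ truncated to $[0,1]$, and let $U$ be the class of these functions over all pairs of hypotheses. Its covers have logarithmic size $\tilde O(d_\tau)$. Define

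$$V(h)=\sup_{u\in U}\max\{0,\ \mathbf E_hu-2\mathbf E^*u,\ \mathbf E^*u-2\mathbf E_hu\},$$

where $\mathbf E^*$ refers to the training data. Lemma 1, with $\alpha=1/3$ and a suitable $\nu=\tilde O(d_\tau/m)$, gives $V(h)\le\nu$ except with probability $1/m$. Thus $\mathbf EV(h)=\tilde O(d_\tau/m)$. The joint law of $h'$ and the training data is the same as that of $h$ and the training data, so $\mathbf EV(h')=\mathbf EV(h)$.

Lemma 2 and Markov's inequality give $\mathbf E_{h'}u_{h,h'}\le1/m$. Passing from $h$ to the sample and from the sample to $h'$,

$$\mathbf E_hu_{h,h'}\le V(h)+2V(h')+4/m.$$

Since $u_{h,h'}(x)=1$ whenever $\tau$ is flagged, taking expectations completes the proof. ■

### 6.3. Many draws from the posterior

Averaging $J$ draws reproduces the Bayesian prediction, except on samples that carry more than about $\ln J$ nats of information about the target. This is the sample size principle for importance sampling (Chatterjee & Diaconis, 2018). The term $\Delta|S|$ of Lemma 3 has to be paid only on those samples.

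THEOREM 2 Learning nets of small treewidth. *Let $m\ge8$, and suppose each $H_i$ has an $((nm)^{-2},\gamma)$-bounded approximation. For every $J$ there is a $J$-learner whose expected error on each target in $H$ is*

$$\tilde O\Big(\frac{\Delta\,\kappa_J(\Gamma)\,d}{m}\Big).$$

*In particular, for tables the sample complexity is $\tilde O(\Delta\kappa_J(\Gamma)d/\epsilon)$.*

**Proof:** Let $S$ attain the minimum in (1). The argument has three parts.

(a) *Reduction to a prior on a finite set.* Put $\sigma=(nm)^{-2}$. Apply Theorem 1 with all nodes regarded as hidden, so that $\mu_f$ is the joint law of the net. This gives a set $H_0$ of bounded hypotheses, with $\ln|H_0|=\tilde O(d)$, that approximates every bounded hypothesis to relative entropy $(n\sigma)^2$.

For a target $P$, choose a bounded $h^\circ$ with $P\le e^{n\sigma}h^\circ$, and then $h\in H_0$ with $d_{KL}(h^\circ,h)\le(n\sigma)^2$. All three are within $O(n\sigma)$ of each other in total variation. If $g$ is any mixture of members of $H_0$, the log ratios among $h^\circ,h,g$ are at most $nM$ in size. Therefore

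$$d_{KL}(P,g)=d_{KL}(P,h^\circ)+\mathbf E_P\ln\frac{h^\circ}{h}+\mathbf E_P\ln\frac hg\le d_{KL}(h,g)+O(n^2\sigma M).$$

Drawing the training data from $h$ instead of $P$ changes the expected error by $O(mn\sigma\cdot nM)=O(M/m)$. So we may assume that the target lies in $H_0$. By the minimax theorem for finite games, it is then enough to bound the expected error under each prior on $H_0$.

Fix a prior. Let $\bar h$ be the posterior mean after $t$ samples, let $x$ be a fresh sample, and put $\iota=\ln(h(x)/\bar h(x))$. Then $\mathbf E\iota$ is the information that sample $t+1$ carries about $h$. These quantities sum over $t$ to at most $\ln|H_0|$, so some $t\in[m/2,m]$ has

$$I:=\mathbf E\iota=\tilde O(d/m).$$

The learner uses this many samples, draws $h^1,\dots,h^J$ independently from the posterior, and outputs their average $g$. Put $Z=\ln(h(x)/g(x))$ and $a=\ln(nm)\ge2$.

(b) *Small values of $Z$.* Let $\varphi(z)=z+e^{-z}-1\ge0$, so that $\mathbf EZ=\mathbf E\varphi(Z)$ and $I=\mathbf E\varphi(\iota)$. Write $\mathrm{Hel}^2(h,g)=\sum_x(\sqrt{h(x)}-\sqrt{g(x)})^2$. Convexity, the triangle inequality, and the fact that $h$ and $h^1$ have the same posterior law give

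$$\mathbf E(1-e^{-Z/2})^2=\mathbf E\,\mathrm{Hel}^2(h,g)\le\mathbf E\,\mathrm{Hel}^2(h,h^1)\le4\,\mathbf E\,\mathrm{Hel}^2(h,\bar h)\le4I.$$

For $z\le2a$ we have $\varphi(z)=O(a)(1-e^{-z/2})^2$, and for $z>2a$ we have $\varphi(z)\le z$. Hence

$$\mathbf EZ\le O(aI)+\mathbf E[Z;\,Z>2a],\qquad \mathbf P(Z>2a)=O(I).\tag{4}$$

(c) *Large values of $Z$.* Since $g\ge h^1/J$, Lemma 3 shows that every event $\mathcal A$ satisfies

$$\mathbf E[Z;\mathcal A]\le\big(\ln J+\tilde O(\Delta|S|+\omega)\big)\mathbf P(\mathcal A)+\tilde O(\omega d/m).\tag{5}$$

If $J<(nm)^2$, then $\ln2J=\tilde O(1)$, and (4) and (5) prove the theorem.

Suppose then that $J\ge(nm)^2$. As $\varphi(z)\ge z/2$ for $z\ge2$, we have $\mathbf E[\iota;\iota\ge2]\le2I$. Divide the event $Z>2a$ into three cases.

- If $\iota>\frac12\ln J$, we are in an event of probability at most $4I/\ln J$. By (5) it contributes $\tilde O\big((\omega+\Delta|S|/\ln J)\,d/m\big)$.
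- If $Z\le\iota+a$, then $\iota>a$ and $Z\le2\iota$. This contributes at most $4I$.
- Otherwise $\iota\le\frac12\ln J$ and $g(x)<e^{-a}\bar h(x)$. We claim that this has probability at most $6/(nm)$. Since $Z\le nM$, it contributes $O(M/m)$.

To prove the claim, condition on the training data and on $x$. The $h^j$ are still independent draws from the old posterior. The target is independent of them, and has density $W(h)=h(x)/\bar h(x)$ relative to that posterior.

Let $W'=W\cdot\mathbf 1\{W\le\sqrt J\}$. Its mean $p$ under the old posterior is exactly the conditional probability that $\iota\le\frac12\ln J$, and its variance is at most $p\sqrt J$. Now $g(x)/\bar h(x)$ is at least the average of the $W'(h^j)$. By Chebyshev's inequality, this average falls below $p/2$ with probability at most $4/(p\sqrt J)$.

So the third case has conditional probability at most $4/\sqrt J$ when $p\ge2e^{-a}$, and at most $2e^{-a}$ otherwise. This proves the claim, and the sample complexity bound follows by Markov's inequality. ■

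EXAMPLE 2 Take a hidden Markov chain with a separate table at each position, or a latent tree of bounded degree. A single net of that structure can be learned from $\tilde O(d/\epsilon)$ samples, just as if nothing were hidden. No assumption of identifiability or mixing is needed.

### 6.4. Arbitrary targets

The same pieces improve Dasgupta's theorem in its original setting, where $P$ need not lie in $H$.

THEOREM 3 Learning arbitrary distributions. *Put $b=\min\{n,\Delta(1+\mathrm{tw}(\Gamma))\}$, and suppose each $H_i$ has an $(\epsilon/2n,\gamma)$-bounded approximation. Given*

$$\tilde O\Big(\frac{b\,n\,d}{\epsilon^2}\ln\frac2\delta\Big)$$

*samples from any $P$, maximum likelihood over these approximations has error at most $\inf_{h\in H}d_{KL}(P,h)+\epsilon$ with probability at least $1-\delta$.*

**Proof:** Take $S=\emptyset$, and stop splitting at pieces with at most $b$ nodes. Then $\ln h(x)$ is a sum of $O(n/b)$ terms. There is a term $\ln L_\tau$ for each final piece, and a term $\ln L_\tau-\ln L_{\tau'}-\ln L_{\tau''}$ for each piece $\tau$ split into $\tau',\tau''$.

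Each term is at most $bM$ in size and has covers of logarithmic size $\tilde O(d_\tau)$. By Lemma 1 with $\nu=1$ and a union bound, all the terms are estimated uniformly in $h$, each to within $\tilde O(b\sqrt{d_\tau\ln(2/\delta)/m})$. By the Cauchy-Schwarz inequality these errors sum to $\tilde O(\sqrt{bnd\ln(2/\delta)/m})$, which is at most $\epsilon/4$ for the stated $m$. The bounded approximation costs a further $\epsilon/2$. ■

## 7. A matching lower bound for every hidden graph

Fix a graph $\Gamma$ with $r\ge2$ vertices and an integer $J$, and write $\kappa=\kappa_J(\Gamma)$. In this section $\tilde O$ and $\tilde\Omega$ hide only powers of $\ln r$. Vectors and matrices are over $\mathbb F_2$, and $|\cdot|$ is Hamming weight.

### 7.1. A robust memory

We first need to store many bits so that each can be read separately, and so that a wrong reading requires many faults. The construction nests expander codes (Sipser & Spielman, 1996) at all scales. This nesting is borrowed from the relaxed locally correctable codes of Kumar and Mon (2024) and Cohen and Yankovitz (2024). We write $(\theta,0)$ for $\theta$ padded with zeros.

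LEMMA 4 Robust memory. *Let $N=2^k\ge4$. There are a linear code $C\subseteq\mathbb F_2^N$ of dimension at least $N/2$, and matrices $T_1,\dots,T_N$ of a common shape with the same first $N$ rows, such that for $\theta\in C$:*

- *if $\theta_j=0$, then $(\theta,0)$ is in the image of $T_j$;*
- *if $\theta_j=1$, then $(\theta,0)$ is at distance $\Omega(N/k^2)$ from that image.*

*Moreover, let $F$ be the bipartite graph joining a row to a column whenever some $T_j$ has a 1 there. Then $F$ has $O(Nk^2)$ vertices and edges, and its columns have degree $O(k)$.*

**Proof:** Put $\xi=2^{-11}/k^2$. For each power of two $L\le N$ we want a matrix $Q_L$, with at most $L/2k$ rows and with $L$ columns of weight at most $2k$, such that

$$|Q_Le|\ge|e|\quad\text{whenever }|e|<\xi L.\tag{6}$$

If $\xi L\le1$, the matrix with no rows will do. Otherwise, let each column be the sum of $2k$ independent random unit vectors of length $\lfloor L/2k\rfloor$. Among the $2ks$ choices made by $s<\xi L$ given columns, each repeats an earlier row with conditional probability at most $2^{-8}$. The chance that a quarter of them do so is at most $2^{2ks}2^{-4ks}=N^{-2s}$. If fewer do, then at least $ks$ rows are hit exactly once. Since $\sum_{s\ge1}L^sN^{-2s}<1$, some matrix satisfies (6).

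Let $C$ consist of the words in which every dyadic block, of each length $L\ge2$, is annihilated by $Q_L$. This imposes at most $N/2$ equations.

The columns of $T_j$ are the bits of registers arranged in a complete binary tree. A register at depth $i$ has length $N/2^i$, and is meant to hold the dyadic block of $\theta$ of that length which contains position $j$. The rows of $T_j$ compute

- the $N$ bits of the root;
- for every other register, its difference from the appropriate half of its parent;
- for every register, its product with the matrix $Q_L$ of its length;
- the bit in each leaf.

If $\theta_j=0$, the intended contents are mapped to $(\theta,0)$.

Now let $\theta_j=1$. Suppose some contents are mapped to a vector that differs from $(\theta,0)$ in fewer than $\xi N/4$ rows, which we call faults. Each row belongs to one register. A register of length $L$ lies on $L$ of the $N$ paths from the root to a leaf. Averaging over paths, we find one on which every register has fewer than $\xi L/4$ faults, $L$ being its length.

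We claim that along this path the deviation $e$ from the intended contents satisfies $|e|<\xi L/4$. This holds at the root. If it holds at the parent of a register of length $L$, then the register has $|e|<\xi L/2+\xi L/4$, and so (6) gives $|e|\le|Q_Le|<\xi L/4$. The leaf therefore holds $\theta_j=1$. But then its last row is a fault, which is impossible on this path. ■

### 7.2. Placing memories in the graph

Say that $\Gamma$ *hosts* a graph if that graph is a minor of some $\Lambda$ with the following properties. The degrees of $\Lambda$ are at most three. Its vertices can be mapped to those of $\Gamma$, at most two to one, with adjacent vertices going to equal or adjacent vertices. We use three published results, in which $c$ denotes an absolute constant.

(i) If a graph has treewidth $w$ with $w/\ln^cw>cWt^c$, where $W,t\ge2$, then it contains $W$ disjoint paths and $t$ disjoint vertex sets $X_1,\dots,X_t$ as follows. Each $X_i$ contains one marked vertex from each path. Any two disjoint equal-sized sets of its marked vertices can be matched by vertex-disjoint paths inside $X_i$. This is part of the strong path-of-sets theorem of Chekuri and Chuzhoy (2016).

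(ii) For even $W$, one can successively choose $O(\ln^2W)$ bisections of a $W$-element set, each answered by an arbitrary perfect matching between its halves, so that the union of the matchings has edge expansion $\Omega(1)$ (Khandekar, Rao, & Vazirani, 2009).

(iii) A graph with $W$ vertices, degrees at most $D$ and edge expansion at least $\alpha\in(0,1)$ contains as a minor every graph with at most $(\alpha/D)^cW/(c\ln W)$ vertices and edges (Chuzhoy & Nimavat, 2019).

Following Chekuri and Chuzhoy (2015), apply (ii) to the paths in (i), realizing the $i$th matching inside $X_i$. Let $\Lambda$ consist of the $W$ paths and of separate copies of the matching paths, each copy joined by an edge at either end to the corresponding marked vertex. Then $\Lambda$ has the expander as a minor. By (iii), *a subgraph of $\Gamma$ of treewidth $w$ hosts every graph up to a size $\tilde\Omega(w)$.*

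LEMMA 5 Packing memories. *Fix a constant $c_0$ and let $B=\lceil c_0\ln2J\rceil$. Unless $\kappa=\tilde O(1)$, the graph $\Gamma$ hosts $B$ disjoint copies of the graph $F$ of Lemma 4, for some $N=\tilde\Omega(\kappa)$.*

**Proof:** Proceed in rounds. In each round, from every remaining component with $1+\mathrm{tw}>\kappa/2$, delete a bag of an optimal decomposition that leaves components of at most half the size. This stops after $O(\ln r)$ rounds. By (1), at least $(\kappa/2)\ln2J$ vertices have then been deleted.

In some round, therefore, we treated disjoint subgraphs with treewidths $w_i>\kappa/2-1$ and $\sum_iw_i=\tilde\Omega(\kappa\ln2J)$. Take $N$ to be $\kappa$ divided by a large enough polylogarithmic factor. The $i$th subgraph then hosts $\tilde\Omega(w_i/N)$ copies of $F$, and the total is at least $B$. ■

We now spread each memory over $\Lambda$, in the manner of a normal realization of a code (Forney, 2001). In the minor, each row or column is represented by a tree in $\Lambda$. Each edge of $F$ is represented by an edge between two such trees, which we call a *link*. Put one bit at each end of every tree edge and every link. Let $T_j'$ be the matrix whose rows, called *probes*, compute

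- for each of these edges, the sum of its two bits;
- at each vertex of a column tree, the sum of each pair of bits there;
- at each vertex of a row tree, the sum of the bits there, omitting links whose entry in $T_j$ is zero.

For each of the first $N$ rows of $T_j$, designate one probe of the third kind in its tree as a *storage probe*, and list these first. They do not depend on $j$. The remaining probes are *ordinary*.

If $T_jy=(\theta,0)$, give the bits of each column tree and its links the value of that column in $y$. Fill each row tree with partial sums, accumulated toward its storage probe if it has one and toward any vertex otherwise. This shows that $(\theta,0)$ is in the image of $T_j'$.

Conversely, suppose some setting of the bits misses $(\theta,0)$ in $f$ probes. A column with no wrong probe on its tree or links has a single well-defined value. Give the other columns arbitrary values. A row of $T_j$ is then correct if there is no wrong probe in its tree or in any of its columns, as one sees by adding up the probes of its tree. So at most $O(kf)$ rows of $T_j$ are wrong.

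Thus both conclusions of Lemma 4 about images hold for $T_j'$, with a distance $R=\Omega(N/k^3)$, where we take $R\le N$. Restrict $j$ to a set of $N/2$ positions at which a uniformly random $\theta\in C$ has independent uniform bits. For such $j$, the coset $\mathrm{Im}\,T_j'+(\theta,0)$ depends only on $\theta_j$. Call it $Y_j(\theta_j)$. The sets $Y_j(0)$ and $Y_j(1)$ are at distance at least $R$.

### 7.3. The net

The hidden nodes are the vertices of $\Gamma$, and they have no parents. Each takes 64 values, enough to hold the six or fewer bits placed at it. There are also observable nodes without parents, called *controls*:

- a switch;
- an address $a\in\{1,\dots,A\}$, where $A\ge r^2$;
- a position $j$;
- a mode $s_i\in\{0,1\}$ for each memory $i=1,\dots,B$.

Each probe becomes an observable Boolean node whose hidden parents are the nodes holding its bits. An ordinary probe also has $j$ as a parent. A storage probe also has the switch, the address and the mode of its memory. Each bit gets an observable Boolean *display*, whose parents are its hidden node and the mode of its memory.

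Finally, give each edge of $\Gamma$ one more Boolean child, so that the hidden graph is exactly $\Gamma$. These children are constant under our targets and play no further part. All nodes have unrestricted tables. The storage probes dominate their total size, which is $d=\Theta(ABN)$.

A target is specified by words $\theta^{a,i}\in C$, one for each address and memory. The switch is on with probability $p$, and the hidden nodes and other controls are uniform. Let $y^i$ be the bits of memory $i$.

- The displays of memory $i$ show $y^i$ if $s_i=0$, and zero otherwise.
- Its probes show $T_j'y^i+(\theta^{a,i},0)$, except that the storage probes show zero unless the switch is on and $s_i=1$.

A sample with the switch off says nothing about the target. With the switch on, the probes of a memory in mode 1 are uniform on $Y_j(\theta^{a,i}_j)$. So a sample with address $a$ and position $j$ depends on the target only through the *answers* $\beta_i=\theta_j^{a,i}$.

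### 7.4. No net can hedge

Mode 0 tests whether a net evaluates the probes faithfully. A net that does so has only independent local randomness with which to hedge, and this cannot bridge the gap between the two cosets. Lovett and Viola (2012) used isoperimetry in a related way to show that shallow circuits cannot sample good codes.

LEMMA 6 No hedging. *Assume $N$ exceeds a large constant. Fix any tables for the net, turn the switch on, and fix $a$ and $j$. Choose the modes $s$ and answers $\beta$ uniformly from $\{0,1\}^B$. Except with probability $e^{-\Omega(B)}$, the net, conditioned on these controls, gives probability at most $e^{-L}$ to the support of the conditioned target, where $L=\Omega(BR^2/N)$.*

**Proof:** Run the net in the following way, which does not involve $s$. Draw the hidden nodes and the ordinary probes. Draw all displays as if their modes were 0, and all storage probes as if their modes were 1. Let $\hat y^i$ and $\hat x^i$ be the resulting displays and probes of memory $i$, and write

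$$\hat x^i-T_j'\hat y^i=(u^i,v^i),$$

where $u^i$ is the part on the storage probes.

The actual net, given $s$, has the same joint law as this run on the displays and ordinary probes of memories in mode 0 together with all the probes of memories in mode 1. So the probability to be bounded is at most that of the event

$$v^i=0\ \text{ whenever }s_i=0,\qquad (u^i,v^i)\in Y_j(\beta_i)\ \text{ whenever }s_i=1.\tag{7}$$

The run is driven by independent random variables, namely the hidden values and a private coin at each observable node. Each coordinate of each $(u^i,v^i)$ depends on $O(1)$ of these variables, and each variable affects $O(1)$ coordinates. Hence the coordinates can be divided into $\chi=O(1)$ classes, each consisting of mutually independent bits. Call memory $i$ *noisy* if $\mathbf E|v^i|>R/(8\chi)$.

Suppose at least $B/10$ memories are noisy. Except with probability $e^{-\Omega(B)}$ over $s$, at least $B/40$ of them are in mode 0. Their coordinates in one of the classes have total mean $\Omega(BR)$, and so they all vanish with probability $e^{-\Omega(BR)}$.

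Suppose instead that fewer are noisy. Put $f_i(\beta_i)=\mathrm{dist}((u^i,0),Y_j(\beta_i))$. Since $f_i(0)+f_i(1)\ge R$, at least one value of $\beta_i$ has $\mathbf Ef_i(\beta_i)\ge R/2$. Let $U$ be the set of memories that are not noisy, are in mode 1, and have such an answer. Except with probability $e^{-\Omega(B)}$ over $(s,\beta)$, we have $|U|\ge B/5$.

Event (7) implies $\sum_{i\in U}f_i(\beta_i)\le\sum_{i\in U}|v^i|$. So either the left side is at most $|U|R/4$, or the right side is at least $|U|R/4$.

The left side has mean at least $|U|R/2$. It depends on $O(N|U|)$ independent variables, each of which changes it by $O(1)$. By the bounded differences inequality (McDiarmid, 1989), the first alternative has probability $e^{-\Omega(BR^2/N)}$.

The second alternative requires some class to contribute at least $|U|R/(4\chi)$, which is at least twice its mean. By Chernoff's bound this has probability at most $\chi e^{-\Omega(BR)}$. ■

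THEOREM 4 The cost of every hidden graph. *There are constants $c,\epsilon_0>0$ with the following property. For every graph $\Gamma$ on $r\ge2$ vertices, every $J\ge1$ and every $A\ge r^2$, there is a structure with hidden graph $\Gamma$ whose tables have $d$ entries in all, $A\le d=O(rA)$, such that for all $\epsilon\le\epsilon_0$ any $J$-learner needs*

$$\Omega\Big(\frac{\kappa_J(\Gamma)\,d}{\epsilon\,\ln^cr}\Big)$$

*samples. Each hidden node takes 64 values, and its number of children exceeds its degree in $\Gamma$ by at most a constant.*

**Proof:** If $\kappa=\tilde O(1)$, use only the Boolean children of the edges of $\Gamma$ and one isolated observable node with $A$ values. Learning the distribution of that node to total variation $\sqrt\epsilon$ takes $\Omega(A/\epsilon)$ samples, and Pinsker's inequality gives the result.

Otherwise use the net above, with $N$ large enough that Lemma 6 applies and $L\ge5$. Choose $c_0$ so that $J$ times the failure probability in that lemma is at most $1/100$. Put $p=5\epsilon/L$, and draw the words $\theta^{a,i}$ independently and uniformly from $C$. The answers belonging to the $AN/2$ pairs $(a,j)$ are then independent and uniform.

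Suppose $m\le AN/(200p)$. With probability at least $0.98$, at least half of the pairs never occur in the training data with the switch on. Condition on such data and on the output $g$. The answers of the unseen pairs are still uniform.

Conditioned on the controls, $g$ is a mixture of at most $J$ conditioned nets. By Lemma 6 and a union bound, for each unseen pair it gives probability at most $e^{-L}$ to the support of the conditioned target, for at least 99 percent of the choices of $(s,\beta)$. For these choices the conditional relative entropy is at least $L$.

By Markov's inequality, with probability at least $0.98$ over the answers this holds for at least half of the combinations of an unseen pair with a mode vector. The chain rule then gives $d_{KL}(P,g)\ge pL/4>\epsilon$.

Some target therefore defeats the learner with probability at least $0.96$, unless

$$m>\frac{ANL}{1000\,\epsilon}=\Omega\Big(\frac{d}{\epsilon}\cdot\frac{R^2}{N}\Big)=\tilde\Omega\Big(\frac{\kappa\,d}{\epsilon}\Big).\qquad\blacksquare$$

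For hidden graphs of bounded degree, Theorems 2 and 4 agree up to logarithmic factors. On an expander, for example, a single net can need $\tilde\Omega(r)$ times as much data as the parameter count suggests. Closing this gap takes an ensemble of $e^{\tilde\Omega(r)}$ nets, however they are chosen and weighted.

## 8. Directions for further study

We have determined the price of a hidden graph of bounded degree when the observable nodes are attached in the least favorable way. A particular attachment may be much cheaper, and it would be useful to have a criterion that takes it into account. The right dependence on $\Delta$ is also open, as is the question of whether Theorem 4 holds for every graph with Boolean hidden nodes. For targets outside $H$ we have proved only an upper bound in terms of the structure.

The learner of Theorem 2 is obtained from a minimax argument and is not claimed to be efficient. It is natural to ask whether smoothed maximum likelihood attains the same bound, even on chains and trees.
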